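# The Price of Multi-Step Tweedie Denoising under Anisotropic Noise Is Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be lost when Tweedie's formula is replaced by the reverse-time ODE denoiser that Chen and Cui [2025] propose for heteroscedastic Gaussian mixtures. Posterior sampling and optimal transport remove over-shrinkage at no more than twice the Bayes risk, whatever the noise covariance. We show that the ODE denoiser admits no such constant. In dimension $d$, its worst-case mean squared error is $\Theta(\log d)$ times the Bayes risk, up to an additive term that is exponentially small in $d$. The lower bound holds with exact scores, a compactly supported prior, and a single coordinate that is noisier than the rest. We also give a remedy. Removing the noise faster in noisier directions bounds the ratio by $2\sqrt2$ on these examples, and by $2\sqrt{1+e^{-1}\log\kappa}$ for every covariance of condition number $\kappa$. The upper bounds carry over to estimated priors.

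## 1 Introduction

Measurements in astronomical surveys come with individual error covariances, and these are rarely spherical: some chemical abundances of a star are known far more precisely than others. The usual model is

$$X_i=\theta_i+\Sigma_i^{1/2}Z_i,\qquad \theta_i\sim G^*,\quad Z_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,n, \tag{1}$$

with all $\theta_i,Z_i$ independent, known $\Sigma_i\succ0$, and an unknown prior $G^*$. Write $f_{G,\Sigma}$ for the density of $G*\mathcal N(0,\Sigma)$. Empirical Bayes methods fit a prior $G$ and report Tweedie's posterior mean $m_{G,\Sigma}(x)=x+\Sigma\nabla\log f_{G,\Sigma}(x)$.

Posterior means are less dispersed than the signals. Chen and Cui [2025] correct this by moving each observation along the probability flow ODE

$$\frac{dx}{dt}=-\frac{\alpha'(t)}2\,\Sigma_i\nabla\log f_{G,\alpha(t)\Sigma_i}(x),\qquad \alpha(0)=0,\quad\alpha(1)=1, \tag{2}$$

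from $x=X_i$ at $t=1$ down to $t=0$. If $G=G^*$, the output has law $G^*$. Their theorems concern the fitted prior. The denoiser is assessed in simulations, by its Euclidean mean squared error.

Two geometries are involved here. The ODE commutes with linear changes of coordinates, so it sees only the geometry of $\Sigma_i$. The error is measured in physical coordinates, which all observations share. When the $\Sigma_i$ are not proportional, no choice of units makes the two agree. We therefore ask: *how large can the Euclidean risk of this denoiser be, relative to the Bayes risk?*

### 1.1 Our Methods and Contributions

**A sharp logarithmic law.** The worst-case ratio has order $\log d$ (Theorems 1 and 2). For the upper bound, we follow the posterior mean along the flow and cut its path each time its speed halves. Each piece is controlled by the Bayes risk it removes, and there are logarithmically many pieces.

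**Errors that add coherently.** For the lower bound, consider $K$ signals that sum to zero, each observed in Gaussian noise. If the noise is removed from them one after another, the flow subtracts a multiple of the *same* residual from each. The $K$ corrections then add linearly, whereas the $K$ measurement errors add in quadrature. Equation (2) removes noise from all coordinates at one rate, but a prior can simulate unequal rates. We do this with recursive codes of length $e^{O(K)}$.

**A matrix-valued schedule.** An explicit prior provides the score at every covariance, so the noise need not shrink proportionally. We use this freedom to obtain a denoiser whose worst case is provably smaller (Theorem 4).

Section 2 defines the denoisers and Section 3 states the results. All proofs are in the supplemental material.

### 1.2 Related Work

**Denoising without over-shrinkage.** A posterior sample has exactly twice the Bayes risk [Blau and Michaeli, 2018]. The best denoiser with output law $G^*$ transports the posterior mean optimally to $G^*$ [Freirich et al., 2021, García Trillos and Sen, 2024]. Jaffe et al. [2025] develop its empirical Bayes version. Ohayon et al. [2025] prove the factor two for a rectified flow that starts at the posterior mean, and note the absence of such a guarantee for flows that start at the measurement. These results hold for every noise covariance. We show that their analogue for (2) is false, even with two replaced by any other constant.

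**Probability flows.** Equation (2) is the ODE of Song et al. [2021] and the heat flow transport of Kim and Milman [2012]. It is generally not an optimal transport [Lavenant and Santambrogio, 2022]. Zilberstein et al. [2026] prove its optimality as a denoiser for Gaussian priors in white noise. We know of no published determination of its worst-case risk ratio in anisotropic noise.

**Techniques.** Controlling the flow's Jacobian by a differential inequality follows Kim and Milman [2012] and Mikulincer and Shenfeld [2023]. Our alternation of products and repetitions is modeled on Moore and Shannon [1956] and on polar codes [Arıkan, 2009]. Widely separated scales also produce coordinate-by-coordinate maps in optimal transport [Carlier et al., 2010]. Theorem 4 reduces to the length of a quadratic gradient flow, whose order was found by Gupta et al. [2021].

## 2 Reverse-Time Denoisers and Their Risk

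It suffices to treat one observation $X=\theta+\Sigma^{1/2}Z$ with $\theta\sim G$. Bounds for model (1) follow by averaging over $i$.

For $A\succ0$ commuting with $\Sigma$, consider

$$\dot x_s=A\big(m_{G,\,e^{-2sA}\Sigma}(x_s)-x_s\big),\qquad x_0=X,\qquad T^A_{G,\Sigma}(X):=\lim_{s\to\infty}x_s. \tag{3}$$

The substitution $\alpha(t)=e^{-2s}$ turns (2) into (3) with $A=I$. In particular, the scalar schedule $\alpha$ has no effect on the output. For every $A$, the limit exists and has law $G$ (Lemma 1). Define

$$\mathcal B(G)=\mathbb E|m_{G,\Sigma}(X)-\theta|^2,\qquad \mathcal R_A(G)=\mathbb E|T^A_{G,\Sigma}(X)-\theta|^2,\qquad \mathcal R=\mathcal R_I .$$

Here $|\cdot|$ is the Euclidean norm. We write $\kappa$ for the condition number of $\Sigma$. Constants $c,C$, and those implied by $\lesssim$, are absolute unless stated otherwise.

## 3 Theoretical Guarantees

**Assumption 1.** *The prior has a finite second moment.*

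**Theorem 1 (Logarithmic upper bound).** *Under Assumption 1, for every $\Sigma\succ0$,*

$$\mathcal R\le C\,\mathcal B\,\log\Big(2d+\log\frac{\operatorname{tr}\Sigma}{\mathcal B}\Big)\le C\log(3d)\,\big(\mathcal B+e^{-d}\operatorname{tr}\Sigma\big).$$

The middle expression is read as zero if $\mathcal B=0$. Since $\operatorname{tr}\Sigma$ is the risk of the raw observation, the additive term matters only if optimal denoising improves on it by a factor $e^d$. Our main result shows that the logarithm cannot be removed.

**Theorem 2 (Matching lower bound).** *Let $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$, with $\min(d,\kappa)$ larger than an absolute constant. There is a compactly supported prior for which*

$$\mathcal R\ge c\,\log\min(d,\kappa)\,\big(\mathcal B+e^{-d}\operatorname{tr}\Sigma\big).$$

Thus the order $\log d$ is already attained at $\kappa=d$. On these priors the flow is worse than posterior sampling by an unbounded factor, although the two have the same output law. The next result describes mild anisotropy.

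**Theorem 3 (Fixed condition number).**

*(a) Under Assumption 1, $\mathcal R\le(\kappa^{1/2}+\kappa^{-1/2})\,\mathcal B$.*

*(b) For every $\Sigma$ with $\kappa>1$, some prior with four atoms has $\mathcal R>2\operatorname{tr}\operatorname{Cov}(G)\ge2\mathcal B$.*

The benchmark factor two therefore holds for all priors exactly when the noise is spherical. In (b), the denoiser is worse than a draw from the prior that ignores the data. On the positive side, the synthetic experiments of Chen and Cui [2025] have $\kappa\le9/4$, for which (a) gives the ratio $13/6$.

**Theorem 4 (Matrix-valued schedule).** *Under Assumption 1, if $\Sigma$ has $\nu$ distinct eigenvalues, the choice $A=\Sigma$ satisfies*

$$\mathcal R_\Sigma\le2\sqrt{\min\{\nu,\;1+e^{-1}\log\kappa\}}\;\mathcal B .$$

For the covariances in Theorem 2, this ratio is at most $2\sqrt2$. Over all dimensions and all covariances of condition number $\kappa$, the worst case is $O(\sqrt{\log\kappa})$ as $\kappa\to\infty$, against $\Omega(\log\kappa)$ for (2).

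**Theorem 5 (Estimated prior).** *Let $G,G^*$ be supported in $[-M,M]^d$, let $\underline\sigma I\preceq\Sigma\preceq\bar\sigma I$, and let $\varepsilon\le1$ be the Hellinger distance between $f_{G,\Sigma}$ and $f_{G^*,\Sigma}$. For every $A$ as in (3),*

$$\Big|\,\mathbb E_{G^*}|T^A_{G,\Sigma}(X)-\theta|^2-\mathcal R_A(G)\Big|+|\mathcal B(G)-\mathcal B(G^*)|\lesssim_{d,M,\underline\sigma,\bar\sigma}\varepsilon\,\log^{1+d/4}(e/\varepsilon).$$

Suppose the prior is fitted on independent data with Hellinger error $n^{-1/2}\operatorname{polylog}(n)$, the usual accuracy of likelihood methods [Soloff et al., 2025]. Then our upper bounds hold for the plug-in denoiser with a remainder of that order. The slow rate of deconvolution does not enter, because the bounds apply to the fitted prior itself.

## 4 Discussions, Limitations, and Future Work

Denoisers with the same output law can differ in risk by an unbounded factor. Under anisotropic noise, the path along which the covariance is sent to zero is therefore a statistical design choice.

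**Limitations.** Theorem 2 uses a highly structured prior and has a very small constant, so it does not predict large losses on ordinary data. We have not removed the additive term from Theorem 1. When the dimension is unrestricted, our bounds place the worst ratio for (2) between orders $\log\kappa$ and $\sqrt\kappa$, and we do not close this gap. All results concern the exact ODE.

**Broader implications.** The schedule in Theorem 4 needs scores at covariances that are not multiples of $\Sigma_i$. A fitted prior supplies them without further training. It remains open whether some schedule attains an absolute constant for every covariance.

# Supplemental Material

## A Proofs of Results in Section 3

We apply $\Sigma^{-1/2}$ throughout. Then $X=\theta+Z$, the matrix $A$ is unchanged, and the loss becomes $|y|_\Sigma^2=y^\top\Sigma y$. For random variables, $\|\cdot\|$ is the $L^2$ norm.

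### A.1 The flow and its Jacobian

Put $D_s=e^{-sA}$ and $X_s=\theta+D_sZ$. Let $f_s$ be the density of $X_s$, and let $m_s(x)$ and $P_s(x)$ be the mean and covariance of $\theta$ given $X_s=x$. Then $\nabla m_s=P_sD_s^{-2}$. With $\bar Z_s(x)=\mathbb E[Z\mid X_s=x]$, equation (3) reads

$$\dot x_s=AD_s^2\nabla\log f_s(x_s)=-AD_s\bar Z_s(x_s).$$

**Lemma 1.** *Under Assumption 1:*

*(a) The ODE defines diffeomorphisms $\Phi_s$ of $\mathbb R^d$, and $x_s=\Phi_s(X)$ has density $f_s$. It converges a.s. and in $L^2$ to a limit $T\sim G$.*

*(b) Let $J_s=(\nabla\Phi_s(X))^{-1}D_s$. For $r\le s$, $\|A^{-1/2}J_r^{-1}J_sA^{1/2}\|_{\rm op}\le1$.*

*Proof.* (a) The vector field is smooth. Let $Q(\theta)=\frac12|D_s^{-1}(x-\theta)|^2$, and choose $R$ with $G(|\theta|\le R)\ge\frac12$. Jensen's inequality gives

$$\tfrac12|\bar Z_s(x)|^2\le\log\mathbb E[e^Q\mid X_s=x]=-\log\!\int e^{-Q}dG\le\log2+\tfrac12\|D_s^{-1}\|_{\rm op}^2(|x|+R)^2.$$

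The field thus has linear growth, and the flow is global. The heat equation $\partial_sf_s=-\operatorname{div}(AD_s^2\nabla f_s)$ is its continuity equation, so $x_s\sim f_s$. Finally, $\|\dot x_s\|\le\sqrt d\,\|AD_s\|_{\rm op}$ is integrable.

(b) We have $\partial_s\nabla\Phi_s=A(P_sD_s^{-2}-I)\nabla\Phi_s$. Hence $Y_s=J_r^{-1}J_s$ solves $\dot Y_s=-Y_sAH_s$ with $Y_r=I$, where $H_s=D_s^{-1}P_s(x_s)D_s^{-1}\succeq0$. It follows that $\frac d{ds}(Y_sAY_s^\top)=-2Y_sAH_sAY_s^\top\preceq0$, so $Y_sAY_s^\top\preceq A$. ∎

In Sections A.2–A.4 we take $A=I$ and write

$$\Gamma_s(g,h)=e^{-2s}\nabla g\cdot\nabla h,\qquad \Gamma_s(g)=\Gamma_s(g,g),\qquad L_sg=e^{-2s}f_s^{-1}\operatorname{div}(f_s\nabla g).$$

A cutoff argument gives $\mathbb E[hL_sg]=-\mathbb E\,\Gamma_s(h,g)$ under $f_s$, provided $h,\nabla h,\nabla g,L_sg\in L^2(f_s)$.

Let $u_s(x)=\mathbb E[\phi\mid X_s=x]$, where $\phi$ is bounded or linear in $\theta$, and $(\phi,\theta)$ is independent of $Z$. Both $f_s$ and $u_sf_s$ solve $\partial_sg=-e^{-2s}\Delta g$. Therefore

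$$\tfrac d{ds}u_s(x_s)=-(L_su_s)(x_s). \tag{4}$$

Differentiating the posterior gives

$$\nabla u_s=e^{2s}\operatorname{Cov}(\phi,\theta\mid X_s=x),\qquad L_su_s=e^{2s}\,\mathbb E\big[(\phi-u_s)\langle\theta-m_s,\theta-x\rangle\mid X_s=x\big]. \tag{5}$$

Since $\theta-m_s=e^{-s}(\bar Z_s-Z)$, these functions are bounded in every $L^p(f_s)$ with $p<\infty$, locally uniformly in $s$.

### A.2 Control of the risk in one direction

Let $\psi(\mu)=\mu\log(2d+\log(1/\mu))$ and $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

**Lemma 2.** *Let $\mathbf e$ be a unit vector and $\mu=\|\mathbf e\cdot(\theta-m_0(X))\|^2\le1$. Then $\|\mathbf e\cdot(T-m_0(X))\|^2\le C\psi(\mu)$.*

*Proof.* If $\mu=0$, then $\mathbf e\cdot\theta$ is constant and the claim is trivial. Otherwise put $u_s=\mathbf e\cdot m_s$, $U_s=u_s(x_s)$ and $a(s)^2=\mathbb E\,\Gamma_s(u_s)$. The function $a$ is continuous, by (5) and uniform integrability.

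By (4), $\frac d{ds}\|U_s\|^2=2a(s)^2$, which is the formula for the derivative of the Bayes risk [Guo et al., 2011]. Thus $2\int_0^\infty a^2\le\mu$.

For $r<s$, write $U_r=h(x_s)$ with $h=u_r\circ\Phi_r\circ\Phi_s^{-1}$. Lemma 1(b) gives $\Gamma_s(h)(x_s)\le\Gamma_r(u_r)(x_r)$. Hence

$$\big|\tfrac d{ds}\mathbb E[U_rU_s]\big|=|\mathbb E\,\Gamma_s(h,u_s)|\le a(r)a(s).$$

Since $\|U_s-U_r\|^2=\|U_s\|^2-\|U_r\|^2-2\mathbb E[U_r(U_s-U_r)]$, we obtain

$$\|U_s-U_r\|^2\le2\int_r^sa^2+2a(r)\int_r^sa. \tag{6}$$

*Initial speed.* Let $Y=\operatorname{tr}P_0(X)\le\mathbb E[|Z|^2\mid X]$, so that $\mathbb Ee^{Y/4}\le2^{d/2}$. For $y=8(d+\log(1/\mu))$,

$$a(0)^2=\mathbb E|P_0\mathbf e|^2\le\mathbb E[(\mathbf e^\top P_0\mathbf e)Y]\le y\mu+\mathbb E[Y^2;Y>y]\lesssim y\mu .$$

*Cutting the path.* Let $S=1+\log(1/\mu)$ and $r_0=0$. While $r_j<S$ and $a(r_j)^2>\mu/S$, let $r_{j+1}$ be the first time in $(r_j,S]$ at which $a=a(r_j)/2$, or $S$ if there is none. This stops after $n_0\lesssim\log(2d+\log(1/\mu))$ steps.

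On $[r_j,r_{j+1}]$ we have $a(r_j)\le2a$, so (6) is at most $6\int_{r_j}^{r_{j+1}}a^2$. Cauchy–Schwarz then gives $\|U_{r_{n_0}}-U_0\|^2\le3n_0\mu$. If $r_{n_0}<S$, then (6) gives

$$\|U_S-U_{r_{n_0}}\|^2\le\mu+2\sqrt{\mu/S}\sqrt{S\mu/2}\le3\mu .$$

Finally, $\|\mathbf e\cdot\bar Z_s(x_s)\|\le1$ implies $\|\mathbf e\cdot T-U_S\|\le\int_S^\infty e^{-s}ds+e^{-S}\le\sqrt\mu$. ∎

*Proof of Theorem 1.* We have $\mathcal R=\mathcal B+\mathbb E|T-m_0|_\Sigma^2$. Apply Lemma 2 to each eigenvector of $\Sigma$. By concavity, the second term is at most $C\operatorname{tr}\Sigma\cdot\psi(\mathcal B/\operatorname{tr}\Sigma)$. For the second inequality of the theorem, use $\psi(\mu)\le\psi(\mu\vee e^{-d})\le(\mu+e^{-d})\log(3d)$. ∎

### A.3 Construction of fast codes

**Definition 1.** A *code* of length $d'$ is a law of $(b,\theta)\in\{\pm1\}\times[-1,1]^{d'}$ under which $b$ is uniform and not independent of $\theta$. With $u=\mathbb E[b\mid X_s]$, define the following functions of $s$:

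$$q=\mathbb Eu^2,\qquad k=\frac{\mathbb E\,\Gamma(u)}q,\qquad\omega=\frac{\|(L+k)u\|}{k\sqrt q},\qquad\beta=\frac{\mathbb E[\Gamma(u)^2]}{(kq)^2},\qquad\lambda=\log\frac{q(s)}{q(0)}.$$

By (4), $\dot\lambda=2k>0$. Thus $k$ is the speed at which the bit is revealed, and $\omega$ measures how far $u$ is from an eigenfunction of $L$. Integration by parts and (5) give

$$\mathbb E[(L+k)u]=\mathbb E[u(L+k)u]=0,\qquad\Gamma(u)\le e^{2s}d',\qquad\|(L+k)u\|\le\|Lu\|\le4e^sd'. \tag{7}$$

**Lemma 3 (Codes with separated speeds).** *For each $K\ge2$ there are codes $j=1,\dots,K$ of length at most $e^{CK}$ with $q_j(0)\ge e^{-CK}$, a number $\Lambda\in[4K,CK]$, and times $\tau_1\le\dots\le\tau_K\le C$ with $\lambda_j(\tau_j)=\Lambda$, such that:*

1. *$\lambda_i\ge\min\{\Lambda,16^{j-i}\lambda_j\}$ for $i<j$;*
2. *$\omega_j\le K^{-4}$ on $[0,\tau_j]$;*
3. *$k_j\omega_j\le4^{-K}e^{\Lambda/4}$ on $[0,\tau_K]$.*

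The proof uses two operations on codes.

**Products.** Concatenate $r$ independent copies and multiply their bits. The new posterior mean is $\prod_iu_i$. The terms $(L+k)u_i\prod_{l\ne i}u_l$ are orthogonal by (7), and $\mathbb Eu^4\le q$. Hence

$$(q,k,\omega)\ \text{ becomes }\ (q^r,\;rk,\;\omega/\sqrt r),\qquad\beta\ \text{ becomes at most }\ \beta q^{1-r}. \tag{8}$$

**Repetitions.** Fix $N$ and $\epsilon$, and draw a uniform bit $b'$. Given $b'$, concatenate $N$ independent copies drawn from the law of the code tilted by $1+\epsilon b'b$. Primes refer to this new code, whose bit is $b'$.

**Lemma 4 (Repetition preserves speed).** *There is an absolute $C_0\ge2$ with the following property. Fix $s$, and set $t=N\epsilon^2q$ and $\eta=\omega+\sqrt t+\epsilon$. If $\beta\le N$ and $C_0\eta\le\frac12$, then*

$$\max\{|q'/t-1|,\ |k'/k-1|,\ \omega'\}\le C_0\eta,\qquad\beta'\le C_0 .$$

*Proof.* Given $b'$, the noisy blocks are independent with density $(1+\epsilon b'u)f_s\le\frac32f_s$. Hence $u'=\tanh\ell$, where $\ell=\sum_i\operatorname{artanh}(\epsilon u_i)$.

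Each summand has conditional mean $O(\epsilon^2q)$, second moment $O(\epsilon^2q)$ and fourth moment $O(\epsilon^4q)$. Therefore $\mathbb E\ell^2\lesssim t$ and $\mathbb E\ell^4\lesssim t^2+\epsilon^2t$. Also $\mathbb E[b'\ell]=t(1+O(\epsilon^2))$ and $|u'-\ell|\le|\ell|^3$. It follows that

$$q'=\mathbb E[b'u']=t(1+O(\eta)).$$

Put $c_i=(1-\epsilon^2u_i^2)^{-1}$. In block $i$, the new score exceeds the old one by $\epsilon c_i(u'-\epsilon u_i)\nabla u_i$. The chain rule gives

$$L'u'=(1-u'^2)\sum_i\big[\epsilon c_iLu_i+\epsilon^2c_i^2(\epsilon u_i-u')\Gamma(u_i)\big].$$

Let $Y_i=\epsilon c_iLu_i+k\operatorname{artanh}(\epsilon u_i)$ and $H=\epsilon^2\sum_i\Gamma(u_i)$. Since $|\tanh\ell-\ell\operatorname{sech}^2\ell|\le\ell^2$,

$$|(L'+k)u'|\le\Big|\sum_iY_i\Big|+k\ell^2+3H .$$

We bound the three terms.

- The variable $\epsilon(L+k)u_i$ has conditional mean zero by (7). The difference $Y_i-\epsilon(L+k)u_i$ is $O(\epsilon^3|u_i|(|Lu_i|+k|u_i|))$. As $\|Lu\|\le2k\sqrt q$, its conditional $L^1$ norm is $O(\epsilon^3kq)$ and its conditional $L^2$ norm is $O(\epsilon^3k\sqrt q)$. Thus $\|\sum_iY_i\|\lesssim k\sqrt t\,(\omega+\epsilon)$.
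- The fourth moment bound gives $\|k\ell^2\|\lesssim k\sqrt t\,(\sqrt t+\epsilon)$.
- The variable $H$ has conditional mean at most $\frac32kt$ and conditional variance at most $\frac32k^2t^2\beta/N$. So $\|H\|\le2kt$.

By (7) for the new code,

$$q'\big[(k'-k)^2+k'^2\omega'^2\big]=\|(L'+k)u'\|^2\lesssim k^2t\eta^2 .$$

This proves the bounds on $k'$ and $\omega'$. Finally, $\Gamma(u')\le2H$ gives $\beta'\lesssim1$. ∎

*Proof of Lemma 3.* Call a code *$(p,w)$-regular* if:

- $q(0)\in[p^2/2,3p^2]$;
- $q(\tau)=q(0)/p$ for some finite $\tau$;
- $\omega\le w$ and $\beta\le C_0$ on the window $[0,\tau]$.

Fix an integer $r\ge(32C_0)^2$, and then a sufficiently small absolute constant $p_0$.

*The initial code.* Take $\theta=p_0b$. With $z=e^sx$ and $\varsigma=p_0e^s$,

$$u=\tanh(\varsigma z),\qquad\Gamma(u)=\varsigma^2(1-u^2)^2,\qquad Lu=-\varsigma(1-u^2)(z+\varsigma u).$$

As $\varsigma\to0$, we get $(q/\varsigma^2,k,\omega,\beta)\to(1,1,0,1)$. So this code is $(p_0,\frac1{10})$-regular.

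*One step.* Start from a $(p,w)$-regular code with $p\le p_0$ and $w\le\frac1{10}$, and choose $p'\in\{p,p^2\}$. Take the $r$-fold product, followed by the repetition with $\epsilon=p'$ and $N=\lceil q(0)^{-r}\rceil$.

By (8), the product has $\beta\le C_0q(0)^{1-r}\le N$ on $[0,\tau]$. The quantity $t(s)=Np'^2q(s)^r$ starts in $[p'^2,2p'^2]$ and grows by the factor $p^{-r}\ge4/p'$ on $[0,\tau]$. Until it has grown by $4/p'$, we have $t\le8p'$, and Lemma 4 applies with

$$C_0\eta\le w':=w/32+4C_0\sqrt{p'}\le\tfrac1{10}.$$

During this time $q'$ grows by at least $4/(3p')$. So the new code is $(p',w')$-regular, its window lies inside the old one, and $|k'/(rk)-1|\le w'$ on the new window. The length is multiplied by $rN\le p^{-3r}$.

*The $K$ codes.* For code $j$, take $K-j$ steps with $p'=p$, followed by $h=\lceil\log_2K\rceil$ steps with $p'=p^2$. For small $p_0$, the $i$-th squaring step has $w'\le16^{-i}/10$ by induction. So the final $\omega$ is at most $K^{-4}$ on the window, and the squaring steps multiply the speed by a factor in $[r^h/2,2r^h]$. On the intersection of the windows of codes $i<j$,

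$$k_i/k_j\ge(0.9r)^{j-i}/4\ge16^{j-i}. \tag{9}$$

All $K$ codes end with $p=p_*:=p_0^{2^h}$, and $K\le\log(1/p_*)\le CK$. Their lengths are at most $e^{CK}$. By (7), there is an absolute $C_1$ with $k_j\omega_j\le e^{C_1K}$ on the window of the initial code.

Finally, replace each code by its $\rho$-fold product, and let $\tau_j$ be the end of its window before this replacement. Then $\Lambda=\rho\log(1/p_*)\ge\rho K$, while $k_j\omega_j$ grows only by $\sqrt\rho$. A large absolute $\rho$ gives property 3 and preserves property 2 and (9). Integrating (9) gives $\tau_i\le\tau_j$ and property 1. ∎

### A.4 Proof of Theorem 2

**The prior.** Take the codes of Lemma 3, with $K$ large. Let $\delta=1/\lceil e^{C'K}\rceil$, where $C'$ is a large absolute constant. Set

$$N=\delta^{-6},\qquad\epsilon_j=\frac{2^j}{\sqrt{Nq_j(0)}},\qquad v_j(s)=\frac1{N\epsilon_j^2q_j(s)}=4^{-j}e^{-\lambda_j(s)},\qquad V=\sum_jv_j .$$

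Draw $\xi_2,\dots,\xi_K$ independently, with density proportional to $\cos^2(\delta\xi)$ on $|\xi|<\pi/(2\delta)$. Put

$$\xi_1=-\sum_{j\ge2}\xi_j,\qquad\phi=\sum_j2^j\xi_j .$$

The first coordinate of $\theta$ is $\delta\phi$. Given $\xi$, the remaining coordinates form independent blocks indexed by $j\le K$ and $i\le N$. Block $(j,i)$ is drawn from code $j$ tilted by $1+\epsilon_j\xi_jb$. This is allowed because $|\epsilon_j\xi_j|\le e^{CK}\delta^2\le\frac12$. The prior is compactly supported, and its dimension $d_1$ satisfies $N\le d_1\le e^{O(K)}$.

Let $u_{ji}$ be the posterior mean function of the untilted code $j$, evaluated at noisy block $(j,i)$. Below, $L$ and $\Gamma$ also refer to that code. Given $\xi$, the noisy block has likelihood ratio $1+\epsilon_j\xi_ju_{ji}$ relative to its untilted law. Define

$$y_j=v_j\epsilon_j\sum_iu_{ji},\qquad\zeta=V^{-1/2}\sum_jy_j,\qquad\bar\xi_j=\mathbb E[\xi_j\mid X_s].$$

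Given $\xi$, the $y_j(X_s)$ are independent, with means $\xi_j$ and variances in $[v_j/2,3v_j/2]$. Consequently

$$\tfrac12\le\|\zeta\|^2\le\tfrac32,\qquad\|\phi-\mathbb E[\phi\mid X_s]\|^2\le\tfrac32\sum_je^{-\lambda_j(s)}. \tag{10}$$

Let $s_*\le\tau_K$ solve $\lambda_K(s_*)=\Lambda/2$. Then $\lambda_j(s_*)\ge\Lambda/2$ for all $j$, and $V\ge4^{-K}e^{-\Lambda/2}$ on $[0,s_*]$.

We write $\mathrm{err}$ for any variable whose $L^2$ norm is at most $e^{CK}\delta$ uniformly on $[0,s_*]$, with $C$ independent of $C'$. For large $C'$, these terms are $o(1)$ as $K\to\infty$. Conditional expectations preserve this bound. So does evaluating a function of $X_s$ at $x_s$, since the two have the same law.

**Control of the posterior mean.** Let $g$ be $u^2$ or $\Gamma(u)$ for code $j$, and let $\bar g$ be its untilted mean. By (7), $|g|\le e^{CK}$. Given $\xi$, the average of $g_{ji}/(1+\epsilon_j\xi_ju_{ji})$ over $i$ differs from $\bar g$ by a bias of at most $e^{CK}\delta^2$, and has standard deviation at most $e^{CK}\delta^3$. Multiplying by $N\epsilon_j^2|\xi_j|\le e^{CK}/\delta$ gives

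$$\sum_i\frac{\epsilon_j^2\xi_j\,g_{ji}}{1+\epsilon_j\xi_ju_{ji}}=N\epsilon_j^2\,\bar g\,\xi_j+\mathrm{err}. \tag{11}$$

With $g=u^2$, the score for $\xi_j$ from the blocks of code $j$ is therefore

$$\sum_i\frac{\epsilon_ju_{ji}}{1+\epsilon_j\xi_ju_{ji}}=\frac{y_j-\xi_j}{v_j}+\mathrm{err}.$$

For $j\ge2$, the prior score $-2\delta\tan(\delta\xi_j)$ has norm $2\delta$. The first coordinate contributes the score $\delta(2^j-2)e^sZ_1$. Both are $\mathrm{err}$ terms.

The posterior density of $(\xi_2,\dots,\xi_K)$ vanishes on the boundary of its cube, so its logarithmic derivatives have posterior mean zero. Hence

$$(y_j-\bar\xi_j)/v_j=(y_1-\bar\xi_1)/v_1+\mathrm{err}.$$

Since $\sum_j\bar\xi_j=0$, we conclude that

$$y_j-\bar\xi_j=\frac{v_j}{\sqrt V}\,\zeta+\mathrm{err}. \tag{12}$$

**Control of the flow.** In block $(j,i)$, the score of $f_s$ is the untilted score plus

$$\mathbb E\Big[\frac{\epsilon_j\xi_j}{1+\epsilon_j\xi_ju_{ji}}\,\Big|\,X_s=x\Big]\nabla u_{ji}.$$

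Along the flow, (4) therefore gives

$$\frac d{ds}u_{ji}=-Lu_{ji}+\Gamma(u_{ji})\,\mathbb E\Big[\frac{\epsilon_j\xi_j}{1+\epsilon_j\xi_ju_{ji}}\,\Big|\,X_s=x_s\Big].$$

Sum over $i$, and use (11) with $g=\Gamma(u)$, the identity $\dot v_j=-2k_jv_j$, and then (12). Since $k_j\le e^{CK}$ by (7), this yields

$$\dot y_j=k_j(\bar\xi_j-y_j)+E_j+\mathrm{err}=\frac{\dot v_j}{2\sqrt V}\,\zeta+E_j+\mathrm{err}, \tag{13}$$

where $E_j=-v_j\epsilon_j\sum_i(L+k_j)u_{ji}$. When (13) is summed over $j$, the main terms cancel the derivative of $V^{-1/2}$:

$$\dot\zeta=V^{-1/2}\sum_jE_j+\mathrm{err}. \tag{14}$$

Evaluated at $X_s$, the summands of $E_j$ are independent and centered given $\xi$, by (7). Thus $\|E_j\|\le2\sqrt{v_j}\,k_j\omega_j$.

Both $\sqrt{v_j/V}$ and $2^j\sqrt{v_j}$ are at most $1$, and both are at most $2^Ke^{-\Lambda/4}$ when $\tau_j\le s\le s_*$. Use $\int_0^{\tau_j}k_j=\Lambda/2$ and properties 2 and 3 of Lemma 3 to get

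$$\sum_j\int_0^{s_*}(V^{-1/2}+2^j)\|E_j\|\,ds\lesssim K\Lambda K^{-4}+K2^{-K}=o(1). \tag{15}$$

By (14) and (15), the residual is nearly conserved: $\sup_{s\le s_*}\|\zeta_s-\zeta_0\|=o(1)$.

**The corrections add up.** Suppose $\lambda_j(s)\ge1$. Property 1 gives $\lambda_i(s)\ge3(j-i)$ for all $i<j$, and hence $V(s)\le4^{1-j}$. Therefore

$$\gamma_j:=\int_0^{s_*}\frac{-\dot v_j}{2\sqrt V}\,ds\ge\frac{2^{-j}}4\big(e^{-1}-e^{-\Lambda/2}\big)\ge\frac{2^{-j}}{12}.$$

Integrating (13) and using (15),

$$\Big\|\sum_j2^j\big(y_j(s_*)-y_j(0)\big)\Big\|\ge\Big(\sum_j2^j\gamma_j\Big)\big(\|\zeta_0\|-o(1)\big)-o(1)\ge\frac K{18}.$$

Let $\bar\phi_s=\sum_j2^j\bar\xi_j(x_s)$. Cauchy–Schwarz gives $\sum_j2^jv_j\le\sqrt{KV}$. So by (12), $\bar\phi_s$ is within $O(\sqrt K)$ of $\sum_j2^jy_j$ in $L^2$. For large $K$, it follows that $\|\bar\phi_{s_*}-\bar\phi_0\|\ge K/20$.

**Conclusion.** Let $\mathbf e$ be the first coordinate vector, so that $\mathbf e\cdot m_s(x_s)=\delta\bar\phi_s$. Apply Lemma 2 to the prior rescaled by $e^{s_*}$. Since $s_*\le C$, (10) gives

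$$\|\mathbf e\cdot T-\delta\bar\phi_{s_*}\|^2\lesssim\psi\big(C\delta^2Ke^{-\Lambda/2}\big)=o(\delta^2).$$

Hence $\|\mathbf e\cdot(T-m_0(X))\|\ge K\delta/21$.

Now let $d\ge d_1$ and $\kappa\ge d_1/\delta^2$. Pad $\theta$ with zeros, which does not change the flow in the other coordinates. Then $\mathcal R\ge\kappa(K\delta/21)^2$. On the other hand, (10) gives

$$\mathcal B+e^{-d}\operatorname{tr}\Sigma\le\tfrac32K\kappa\delta^2+d_1+de^{-d}\kappa\le4K\kappa\delta^2 .$$

Since $d_1/\delta^2\le e^{O(K)}$, we may take $K\asymp\log\min(d,\kappa)$. ∎

### A.5 Control by the spectrum of the noise

**Lemma 5 (Risk identity).** *Let $\bar J=\int_0^\infty J_sAD_s\,ds$. Then $\mathcal R_A=2\,\mathbb E\operatorname{tr}(\Sigma P_0\bar J)$, while $\mathcal B=\mathbb E\operatorname{tr}(\Sigma P_0)$.*

*Proof.* Since $T\sim G$ and $\mathbb E\langle X-\theta,\Sigma\theta\rangle=0$,

$$\mathcal R_A=2\,\mathbb E\langle\theta-T,\Sigma\theta\rangle=2\,\mathbb E\langle X-T,\Sigma m_0(X)\rangle .$$

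Moreover, $X-T=\int_0^\infty AD_s\bar Z_s(x_s)\,ds$. Let $F=m_0\circ\Phi_s^{-1}$. By Lemma 1(b), $\nabla F(X_s)$ is integrable. Stein's lemma, applied conditionally on $\theta$, gives

$$\mathbb E[m_0(X)\bar Z_s(x_s)^\top]=\mathbb E[F(X_s)Z^\top]=\mathbb E[\nabla F(X_s)]D_s=\mathbb E[P_0J_s].$$

Substituting this proves the identity. ∎

*Proof of Theorem 3(a).* For $A=I$, Lemma 1(b) gives $\|\bar J\|_{\rm op}\le1$. Let the spectrum of $\Sigma$ have endpoints $a_-\le a_+$. For a unit vector $w$, the inequality $(\Sigma-a_-)(a_+-\Sigma)\succeq0$ gives Kantorovich's bound

$$2\sqrt{a_-a_+}\,|\Sigma w|\le|\Sigma w|^2+a_-a_+\le(a_-+a_+)\,w^\top\Sigma w .$$

Hence $2w^\top\bar J\Sigma w\le(\kappa^{1/2}+\kappa^{-1/2})\,w^\top\Sigma w$. Sum this over the spectral decomposition of $P_0$ and apply Lemma 5. ∎

*Proof of Theorem 4.* Let $A=\Sigma$, and put

$$Q=A^{-1/2}\bar JA^{1/2}=\int_0^\infty(A^{-1/2}J_sA^{1/2})AD_s\,ds .$$

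Then $\operatorname{tr}(\Sigma P_0\bar J)=\operatorname{tr}(A^{1/2}P_0A^{1/2}Q)\le\|Q\|_{\rm op}\operatorname{tr}(\Sigma P_0)$.

Let $\chi(s)=\|AD_s\|_{\rm op}$. For a unit vector $y$, we have $|AD_sy|^2\le\chi(s)\,y^\top AD_sy$, and $\int_0^\infty AD_s\,ds=I$. Lemma 1(b) and Cauchy–Schwarz give

$$|Qy|\le\int_0^\infty|AD_sy|\,ds\le\Big(\int_0^\infty\chi\Big)^{1/2}.$$

Now $\chi$ is the maximum of $ae^{-sa}$ over the $\nu$ distinct eigenvalues $a$, so $\int\chi\le\nu$. Also, $\chi(s)$ is at most $a_+e^{-sa_+}$ for $s\le1/a_+$, at most $a_-e^{-sa_-}$ for $s\ge1/a_-$, and at most $1/(es)$ in between. Integrating gives $\int\chi\le1+e^{-1}\log\kappa$. ∎

*Proof of Theorem 3(b).* Choose a unit vector $w$ that is not an eigenvector of $\Sigma$. Choose $w'$ with $w'\cdot w=1$ and $w'\cdot\Sigma w=-2w\cdot\Sigma w$. Let $G$ put mass $(1-\delta)/2$ on each of $\pm\delta w$, and mass $\delta/2$ on each of $\pm\sqrt\delta\,w'$. Since $\mathcal R=2\mathbb E|\theta|^2_\Sigma-2\mathbb E\langle T,\Sigma\theta\rangle$, it suffices to show that $\mathbb E\langle T,\Sigma\theta\rangle<0$ for small $\delta$.

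Put $\ell=\delta e^s$ and $z=e^sx_s$. Then $dz/d\ell$ is the mean of $\xi=\theta/\delta$ under the prior tilted by $e^{\ell\xi\cdot z-\ell^2|\xi|^2/2}$. The two light atoms have total unnormalized weight at most $\delta e^{|z|^2/2}$. Hence, uniformly for bounded $(\ell,z)$,

$$dz/d\ell=w\tanh(\ell\,w\cdot z)+O(\sqrt\delta).$$

By Grönwall's inequality, for fixed $\ell$ and starting point $x$, the solution converges as $\delta\to0$ to that of the limiting equation. The limiting solution satisfies $z/\ell\to w\operatorname{sign}(w\cdot x)$ as $\ell\to\infty$.

We also have $\|T/\delta-z/\ell\|\le\sqrt d/\ell$, and $f_0\ge\varphi/2$ for small $\delta$, where $\varphi$ is the standard normal density. Therefore $T/\delta\to w\operatorname{sign}(w\cdot x)$ in $\varphi$-measure. Since $T/\delta$ is bounded in $L^2(\varphi)$, it also converges weakly there.

Furthermore, by dominated convergence,

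$$\delta^{-2}\int\theta\,e^{\theta\cdot x-|\theta|^2/2}\,dG(\theta)\longrightarrow(ww^\top+w'w'^\top)x\quad\text{in }L^2(\varphi).$$

Pairing the two limits gives

$$\delta^{-3}\,\mathbb E\langle T,\Sigma\theta\rangle\to\sqrt{2/\pi}\;w^\top\Sigma(w+w')=-\sqrt{2/\pi}\;w^\top\Sigma w<0.\qquad∎$$

### A.6 Reduction for an estimated prior

*Proof of Theorem 5.* Constants may now depend on $d,M,\underline\sigma,\bar\sigma$. Let $f,f_*$ and $m,m_*$ be the whitened densities and posterior means for $G,G^*$, and let $T$ be the denoiser built from $G$. The functions $T,m,m_*$ are bounded almost everywhere. Put

$$h=f-f_*,\qquad\mathcal E=\int\big[(1+|x|^2)|h|+|\nabla h|\big].$$

Tweedie's formula gives $(m-m_*)f_*=(x-m)h+\nabla h$, so $\int|m-m_*|f_*\lesssim\mathcal E$. We also have the identities

$$\mathcal B(G)=\int(|x|_\Sigma^2-|m|_\Sigma^2)f-\operatorname{tr}\Sigma,\qquad\mathcal R_A(G)=\mathcal B(G)+\int|T-m|_\Sigma^2f,$$

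$$\mathbb E_{G^*}|T-\theta|_\Sigma^2=\mathcal B(G^*)+\int|T-m_*|_\Sigma^2f_* .$$

Thus both differences in the theorem are $O(\mathcal E)$.

Let $l=\log(e/\varepsilon)$. The densities are bounded, so $\|h\|_{L^2(dx)}\lesssim\varepsilon$. The Fourier transform of $h$ is at most $2e^{-|\xi|^2/2}$ in modulus. Splitting Plancherel's integral at $|\xi|^2=4l$ gives $\|\nabla h\|_{L^2(dx)}\lesssim\varepsilon\sqrt l$.

By Cauchy–Schwarz, the ball of radius $C\sqrt l$ contributes $O(\varepsilon l^{1+d/4})$ to $\mathcal E$. Its complement contributes $O(\varepsilon)$ by Gaussian tail bounds. ∎
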